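# Two-scale density estimation in high dimension: the minimax risk for smooth strongly log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract** A two-scale kernel density estimator corrects the bias at one bandwidth by means of a second bandwidth. Yu et al. (2022) let the ratio of the two depend on the point of estimation, and asked about the multivariate case. We study this question for the Gaussian kernel, $L_1$ loss, and densities on $\mathbb R^d$ with $I\preceq-\nabla^2\log f\preceq\kappa I$, where $\kappa>1$ is fixed. Every point-wise choice of scale and bandwidth needs at least $d^{(1/4-o(1))d}$ observations, like the classical estimator. We then replace the subtraction of two estimates by a data-driven flow from the coarse bandwidth to the fine one. For $3\le n\le e^{c_0d}$, with $c_0$ an absolute constant, the new estimator attains the minimax risk up to a factor depending only on $\kappa$, and this risk is of order
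$$\min\Big\{1,\ \frac{\sqrt d\,\log(d/\log n)}{\log n}\Big\}.$$
Hence $d^{\Theta(\sqrt d)}$ observations, a number subexponential in the dimension, are necessary and sufficient for a small fixed accuracy. The upper bound rests on a sharp, dimension-free inequality between two scales of smoothing.

**Keywords** Bias reduction · Curse of dimensionality · Kernel density estimation · Log-concave density · Minimax risk

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$, and let $\phi_t$ be the $N(0,tI)$ density. The Gaussian kernel density estimator (KDE) with bandwidth $h$ is
$$\hat f_h(x)=\frac1n\sum_{i=1}^n\phi_{h^2}(x-X_i).\tag{1}$$
For smooth $f$ its bias is of order $h^2$. Schucany and Sommers (1977) removed this term with the two-scale estimator
$$\hat f_{a,h}(x)=\frac{\hat f_h(x)-a^{-2}\hat f_{ah}(x)}{1-a^{-2}}.\tag{2}$$
Wand and Schucany (1990) studied the limit $a\to1$. Jones and Foster (1993) and Ascoli (2018) considered more general combinations. Yu et al. (2022) proposed, for $d=1$, a scale $a_x$ that depends on $x$. Since Terrell and Scott (1992) had found local tuning more useful in higher dimensions, they named the multivariate extension as an open direction. The underlying question is how far data-adaptive bias correction can reduce the cost of dimension.

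We address it for densities that are smooth and strongly log-concave. This nonparametric class is the standard setting of high-dimensional sampling theory, and it involves no sparsity, independence or low-dimensional structure. The estimation results known to us that cover it concern larger classes. For log-concave densities and fixed $d\ge4$, the squared Hellinger risk is of order $n^{-2/(d+1)}$ up to logarithms (Kim and Samworth, 2016; Kur et al., 2019); see also Diakonikolas et al. (2017). For sub-Gaussian densities with a Lipschitz score, Wibisono et al. (2024) obtained the rate $n^{-2/(d+4)}$ for the score, again up to logarithms. Such rates are informative only when $n$ is at least exponential in $d$. Kernel estimators in growing dimension were studied by McDonald (2017) and Biroli and Mézard (2024), also for sample sizes that are at least exponential.

Subexponential bounds are known in related supervised problems. Klivans et al. (2008) learned convex sets under the Gaussian measure from $d^{O(\sqrt d)}$ examples. Bizeul and Klartag (2025) studied Lipschitz regression under log-concave measures. Their minimax bounds apply when the measure admits polynomial approximation at the Gaussian rate. In density estimation the measure is itself the unknown, and an estimator must also avoid placing mass where there are no data.

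In this paper we first show that no choice of $(a_x,h_x)$ in (2) improves the leading term $\frac14d\log d$ in the logarithm of the required sample size. Our main result is that the optimal order for the class is only $\sqrt d\log d$. More precisely, we determine the minimax $L_1$ risk for $3\le n\le e^{c_0d}$, up to factors depending on the condition number $\kappa$. The optimal estimator starts from $\hat f_{ah}$ and moves its mass along a data-driven vector field while the bandwidth decreases to $h$.

The form of this estimator comes from earlier work. Moving mass to reduce bias is the idea of data sharpening (Choi and Hall, 1999). The flow is a score-based diffusion (Song et al., 2021; Chen et al., 2023), fitted by score matching (Hyvärinen, 2005). Piecewise polynomial scores were used for Gaussian mixtures by Chen et al. (2024) and Gatmiry et al. (2024). Our contributions are the proof that degree of order $\sqrt d$ suffices for the whole class, and the matching lower bound. The first builds on a monotonicity argument of Klartag and Putterman (2023).

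Section 2 presents the estimators and the results, and Section 3 compares the sample sizes they require. Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Two-scale estimators in high dimension

For $\kappa>1$, let $\mathcal F_d(\kappa)$ be the set of densities $f=e^{-V}$ on $\mathbb R^d$ such that:

(A1) $V(x)-|x|^2/2$ is convex.

(A2) $\kappa|x|^2/2-V(x)$ is convex.

It is convenient to index smoothing by the squared bandwidth $t$. Put
$$g_t=f*\phi_t=e^{-V_t},\qquad \hat g_t=\hat f_{\sqrt t},\qquad s_t=\nabla\log g_t,$$
with $g_0=f$. The norm and inner product of $L_2(g_t)$, for scalar or vector functions, are $\|\cdot\|_t$ and $\langle\cdot,\cdot\rangle_t$. The norm of $L_1(\mathbb R^d)$ is $\|\cdot\|_{L_1}$, and KL is the Kullback–Leibler divergence. The space of polynomials of degree at most $k$ is $\mathcal P_k$.

### 2.1 Point-wise choice of $(a,h)$ in equation (2)

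Call an estimator a *point-wise two-scale estimator* if it has the form $x\mapsto\hat f_{a_x,h_x}(x)$, where $a_x\in(0,\infty]$ and $h_x>0$ are measurable functions of $x$ and the sample. They may also depend on $f$. The values $a_x=1$ and $a_x=\infty$ are understood as limits, so (1) and all Gaussian balloon estimators with a scalar bandwidth are included.

**Proposition 1.** *Fix $\kappa>1$ and $0<\varepsilon<1/4$, and let $d\to\infty$. The following hold uniformly over $f\in\mathcal F_d(\kappa)$.*

*(i) If $n\le d^{(1/4-\varepsilon)d}$, every point-wise two-scale estimator has expected $L_1$ error at least $1-o(1)$.*

*(ii) If $n\ge d^{(1/4+\varepsilon)d}$ and $h^2=1/(\sqrt d\log d)$, then $\mathrm E\|\hat f_h-f\|_{L_1}\to0$.*

The reason is geometric. The mass of $f$ lies in a thin spherical shell, and smoothing with $h^2\gg d^{-1/2}$ moves it to a different shell. Reweighting two estimates as in (2) cannot bring it back. This suggests a correction that moves mass.

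### 2.2 A flow from the bandwidth $ah$ to the bandwidth $h$

Fix an integer $k\ge1$. For $t>0$ define the polynomial vector fields
$$p_t=\mathop{\rm argmin}_{p\in\mathcal P_k^d}\int|p-s_t|^2g_t,\qquad
\hat p_t=\mathop{\rm argmin}_{p\in\mathcal P_k^d}\int|p-\nabla\log\hat g_t|^2\hat g_t .$$
After integration by parts, the normal equations for $p_t$ are
$$\int q\,p_t\,g_t=-\int\nabla q\;g_t,\qquad q\in\mathcal P_k.\tag{3}$$
Thus $p_t$ depends only on the moments of $f$ up to order $2k$. The field $\hat p_t$ solves the same linear system with sample moments.

Let $[y]_R$ be the projection of $y\in\mathbb R^d$ on the centred ball of radius $R$. Take
$$h=1/k,\qquad a=k^2,\qquad T=(ah)^2=k^2,\qquad R=dk^2.$$
Set $\hat b_t=[\hat p_t]_R$ for $h^2<t\le T$, and $\hat b_t=0$ for $t\le h^2$. Given the sample, consider the diffusion
$$dU_u=\hat b_{T-u}(U_u)\,du+dW_u,\quad 0\le u\le T,\qquad U_0\sim\hat f_{ah},\tag{4}$$
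where $W$ is a standard Brownian motion. The drift is bounded, so (4) has a unique weak solution. The *flow estimator* $\tilde f_k$ is the density of $U_T$. It is nonnegative, integrates to one, and does not use $\kappa$.

Its bias is controlled by the following inequality.

**Theorem 1.** *Let $f\in\mathcal F_d(\kappa)$, $k\ge0$ and $0\le t<\tau$. Let $v$ be a function of at most polynomial growth with $\int vq\,g_t=0$ for all $q\in\mathcal P_k$. Then*
$$\int\frac{\{(vg_t)*\phi_{\tau-t}\}^2}{g_\tau}\le\Big(\frac{1+t}{1+\tau}\Big)^{k+1}\int v^2g_t.\tag{5}$$

Remark 1: Each order of vanishing moments gains a factor $(1+h^2)/(1+a^2h^2)$ between the bandwidths $h$ and $ah$. No constant depending on $d$, $k$ or $\kappa$ appears. Equality holds when $f=\phi_1$ and $v$ is a Hermite polynomial of degree $k+1$ for $g_t$. The proof combines the monotonicity of Rayleigh quotients of Klartag and Putterman (2023), in a strongly log-concave form, with a large-bandwidth expansion of the type in Chen and Niles-Weed (2022).

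**Theorem 2.** *For $f\in\mathcal F_d(\kappa)$ and $k\ge1$,*
$$\int_0^\infty(1+t)\,\|s_t-p_t\|_t^2\,dt\le\frac{4(\kappa-1)^2d}{(k+1)^2}.\tag{6}$$
*Further, if $f,f^*\in\mathcal F_d(\kappa)$ have the same moments up to order $2k$, then*
$$\|f-f^*\|_{L_1}\le\frac{4(\kappa-1)\sqrt d}{k+1}.\tag{7}$$

### 2.3 Optimal tuning and the minimax risk

The only tuning parameter is $k$. It trades the bias in (6) against the error in the sample moments.

**Theorem 3.** *There is an absolute constant $C_0\ge1$ such that, for all $n\ge1$, $1\le k\le d$ and $f\in\mathcal F_d(\kappa)$,*
$$\mathrm E\,\mathrm{KL}(f\,\|\,\tilde f_k)\le\frac d{k^2}\Big\{6\kappa^2+\frac1n\Big(\frac{C_0d}{k}\Big)^{3k}\Big\}.$$

Define
$$m=\frac{\log n}{\log(d/\log n)},\qquad
\mathcal R(n,d,\kappa)=\inf_{\hat f}\sup_{f\in\mathcal F_d(\kappa)}\mathrm E\|\hat f-f\|_{L_1},$$
where the infimum is over all estimators. The main result is the following.

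**Theorem 4.** *There are absolute constants $c_0,c>0$ such that, for all $\kappa>1$ and $3\le n\le e^{c_0d}$,*
$$c\,\min\{1,\kappa-1\}\,\min\Big\{1,\frac{\sqrt d}m\Big\}\le\mathcal R(n,d,\kappa)\le30\kappa\,\min\Big\{1,\frac{\sqrt d}m\Big\}.$$
*The upper bound is attained by $\tilde f_k$ with $k=\max\{1,\lfloor m/4\rfloor\}$.*

Remark 2: Suppose in addition that $m\ge\sqrt d$. Then Theorems 3 and 4 also show that the minimax Kullback–Leibler and squared Hellinger risks are of order $d/m^2$ for fixed $\kappa$. This follows from the usual inequalities between the three distances.

## 3 Comparison of the methods

The sample sizes involved are too large for simulation, so the comparison is analytic. Fix $\kappa>1$ and a sufficiently small $\varepsilon>0$. If $\log n=b\sqrt d\log d$ with $b$ fixed, then $m\sim2b\sqrt d$ as $d\to\infty$. Proposition 1 and Theorem 4 therefore give Table 1.

| Method | $\log n$ |
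|---|---|
| I. KDE (1), best global bandwidth | $(\frac14+o(1))\,d\log d$ |
| II. Two-scale estimator (2), best point-wise $(a_x,h_x)$ | $(\frac14+o(1))\,d\log d$ |
| III. Flow estimator $\tilde f_k$ | $\asymp\varepsilon^{-1}\sqrt d\log d$ |
| IV. Best of all estimators | $\asymp\varepsilon^{-1}\sqrt d\log d$ |

**Table 1** Logarithm of the sample size needed for $L_1$ risk $\varepsilon$ over $\mathcal F_d(\kappa)$, as $d\to\infty$. The implied constants depend only on $\kappa$.

We draw two conclusions.

(i) The minimax risk tends to zero as $d\to\infty$ if and only if $\log n/(\sqrt d\log d)\to\infty$. Sample sizes above $e^{c_0d}$ are covered because the risk is nonincreasing in $n$.

(ii) When $\sqrt d\log d\ll\log n\le c_0d$, the flow estimator is uniformly consistent. In the same range, every point-wise two-scale estimator has risk at least $1-o(1)$ at every density of the class.

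## 4 Discussions

For the Gaussian kernel and the class $\mathcal F_d(\kappa)$, the multivariate question of Yu et al. (2022) has a two-part answer. Adapting the scale inside formula (2) does not change the leading cost of dimension. A data-adaptive correction that passes through all bandwidths between $ah$ and $h$ reduces that cost from $d^{\Theta(d)}$ to the optimal $d^{\Theta(\sqrt d)}$.

Several points remain open. The bounds in Theorem 4 match in $n$ and $d$, but not in $\kappa$. We have not analysed a time discretization of (4), and we make no claim about performance at moderate sample sizes. Finally, the proof of Theorem 1 uses strong log-concavity. We do not know whether a subexponential number of observations suffices for all log-concave densities.

## 5 Appendix: Technical Lemmas and Proofs

Throughout, $Z\sim N(0,I)$, $X\sim f$, and $Y_t=X+W_t$ with $W$ an independent Brownian motion. Thus $Y_t\sim g_t$. For matrices and tensors, $|\cdot|$ is the Hilbert–Schmidt norm.

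We use two standard facts about a density whose potential has Hessian at least $I/\sigma^2$ (Brascamp and Lieb, 1976; Bakry et al., 2014). A 1-Lipschitz function has variance at most $\sigma^2$. It exceeds its mean by $r$ with probability at most $e^{-r^2/(2\sigma^2)}$.

Let $A_t=-\Delta-s_t\cdot\nabla$. For smooth functions whose derivatives grow at most polynomially, integration by parts gives
$$\langle A_tu,v\rangle_t=\langle\nabla u,\nabla v\rangle_t,\qquad
\|A_tu\|_t^2=\int\big(|\nabla^2u|^2+\nabla u^{\top}\nabla^2V_t\nabla u\big)g_t.\tag{8}$$

**Lemma 1.** *For $f\in\mathcal F_d(\kappa)$ and $t>0$,*
$$\frac1{1+t}I\preceq\nabla^2V_t\preceq\frac\kappa{1+\kappa t}I,\qquad
\|s_t\|_t^2\le d\min\{\kappa,t^{-1}\},\qquad\int|s_t|^4g_t\le\frac{3d^2}{t^2}.$$
*Also $g_t\le(\kappa/2\pi)^{d/2}$ for all $t\ge0$.*

*Proof.* We have $\nabla^2V_t(y)=t^{-1}I-t^{-2}\mathrm{Cov}(X\mid Y_t=y)$. The conditional law has a potential with Hessian between $(1+1/t)I$ and $(\kappa+1/t)I$. By the Cramér–Rao and Brascamp–Lieb inequalities, its covariance lies between $(\kappa+1/t)^{-1}I$ and $(1+1/t)^{-1}I$. This gives the first claim.

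The second follows from $\|s_t\|_t^2=\int(\Delta V_t)g_t$. The third follows from $s_t(Y_t)=-\mathrm E(W_t\mid Y_t)/t$ and Jensen's inequality. For the last, integrate $f(x)\ge f(x_0)e^{-\kappa|x-x_0|^2/2}$, where $x_0$ is the mode. □

Given $t\ge0$ and $v$ of at most polynomial growth, define its *evolution* by
$$v_\tau(y)=\frac{(vg_t)*\phi_{\tau-t}(y)}{g_\tau(y)}=\mathrm E\{v(Y_t)\mid Y_\tau=y\},\qquad\tau>t.$$

**Lemma 2.** *For two evolutions $u_\tau,v_\tau$ and $\tau>t$,*
$$\frac d{d\tau}\langle u_\tau,v_\tau\rangle_\tau=-\langle A_\tau u_\tau,v_\tau\rangle_\tau,\tag{9}$$
$$\frac d{d\tau}\Big\{(1+\tau)\|\nabla v_\tau\|_\tau^2\Big\}\le-(1+\tau)\|A_\tau v_\tau\|_\tau^2.\tag{10}$$

*Proof.* The law of $Y_t$ given $Y_\tau=y$ is strongly log-concave uniformly in $y$, and its mode is a 1-Lipschitz function of $y$. Its moments therefore grow at most polynomially in $y$. Every derivative of $v_\tau$ or $V_\tau$ in $(\tau,y)$ is a polynomial in $y$, $(\tau-t)^{-1}$ and conditional expectations of functions of polynomial growth. Hence these derivatives grow at most polynomially, locally uniformly in $\tau>t$. Since $g_\tau$ has Gaussian decay, the differentiations and integrations by parts below are valid.

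Put $\mathcal D=\partial_\tau-\frac12\Delta-s_\tau\cdot\nabla$. Both $g_\tau$ and $v_\tau g_\tau$ solve the heat equation. It follows that
$$\mathcal Dv_\tau=0,\qquad\mathcal D\nabla v_\tau=-\nabla^2V_\tau\nabla v_\tau,\qquad\frac d{d\tau}\int Fg_\tau=\int(\mathcal DF)g_\tau$$
for smooth $F(\tau,y)$ with the same growth. Now $\mathcal D(u_\tau v_\tau)=-\nabla u_\tau\cdot\nabla v_\tau$, which gives (9). Similarly,
$$\mathcal D|\nabla v_\tau|^2=-|\nabla^2v_\tau|^2-2\nabla v_\tau^\top\nabla^2V_\tau\nabla v_\tau.$$
By (8) and Lemma 1,
$$\frac d{d\tau}\|\nabla v_\tau\|_\tau^2=-\|A_\tau v_\tau\|_\tau^2-\int\nabla v_\tau^\top\nabla^2V_\tau\nabla v_\tau\,g_\tau
\le-\|A_\tau v_\tau\|_\tau^2-\frac{\|\nabla v_\tau\|_\tau^2}{1+\tau}.$$
This is (10). □

The next lemma is standard (Föllmer, 1985; Chen et al., 2023).

**Lemma 3.** *Let $b_t(x)$ be bounded and measurable. Let $dU_u=b_{T-u}(U_u)\,du+dW_u$ with $U_0\sim q$, and let $\tilde q$ be the density of $U_T$. For $f\in\mathcal F_d(\kappa)$,*
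$$\mathrm{KL}(f\|\tilde q)\le\mathrm{KL}(g_T\|q)+\frac12\int_0^T\|s_t-b_t\|_t^2\,dt.$$

*Proof.* The reversed process $(Y_{T-u})_{u\le T}$ is a diffusion with initial law $g_T$, drift $s_{T-u}$ and terminal law $f$. By Lemma 1 this drift is uniformly Lipschitz and square integrable. By Girsanov's theorem, the right-hand side is the divergence of its path law from that of $U$. Passing to the terminal values cannot increase the divergence. □

### Proof of Proposition 1

*Proof.* (i) Apply Cauchy's mean value theorem to $\hat g_t(x)/t$ and $1/t$. For some $t$ between $h^2$ and $a^2h^2$, it gives $\hat f_{a,h}(x)=\hat g_t(x)-t\partial_t\hat g_t(x)$. Since $-t\partial_t\phi_t\le(d/2)\phi_t$, every point-wise two-scale estimator is at most
$$(1+d/2)\sup_{t>0}\hat g_t(x).\tag{11}$$

Translate so that $\mathrm EX=0$, and put $\sigma^2=\mathrm E|X|^2\le d$ and $t_0=d^{-1/2}\log d$. Let $S$ be the centred ball of radius $\sigma+\frac16\log d$. Let $B$ be the union of the balls of radius $2\sqrt{dt_0}$ around the observations. By concentration, $\int_Sf\to1$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so Lemma 1 gives
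$$\int_Bf\le n(4e\kappa t_0)^{d/2}\to0.$$
It remains to show that the expected integral of (11) over $S\setminus B$ tends to zero.

For $t\le t_0$ and $|z|\ge2\sqrt{dt_0}$ we have $\phi_t(z)\le\phi_{t_0}(z)$. Hence
$$\int_{B^c}\sup_{t\le t_0}\hat g_t\le\mathrm P(|Z|\ge2\sqrt d)\le e^{-d/2}.$$

Next put $t_j=t_0(1+1/d)^j$. On $[t_{j-1},t_j]$ we have $\phi_t\le2\phi_{t_j}$, so
$$\mathrm E\int_S\sup_{t\ge t_0}\hat g_t\le2\sum_{j\ge1}\int_Sg_{t_j}.$$
For $t_0\le t\le100$,
$$\mathrm E|Y_t|\ge\sqrt{\sigma^2+td}-\sqrt{1+t}\ge\sigma+\tfrac13\log d-11.$$
Concentration gives $\int_Sg_t\le e^{-c\log^2d}$ for large $d$, and there are $O(d\log d)$ grid points in this range. For $t>100$,
$$\int_Sg_t\le\mathrm{vol}(S)(2\pi t)^{-d/2}\le(4e/t)^{d/2},$$
whose sum over the grid is exponentially small. All these contributions are $o(1/d)$, which proves (i).

(ii) Put $t=h^2$. We have $\Delta g_\tau=g_\tau A_\tau V_\tau$, and $\|A_\tau V_\tau\|_\tau^2\le2\kappa^2d$ by (8) and Lemma 1. Therefore
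$$\|g_t-f\|_{L_1}\le\frac12\int_0^t\|\Delta g_\tau\|_{L_1}d\tau\le\kappa t\sqrt d\to0.$$
Moreover,
$$\mathrm E\|\hat g_t-g_t\|_{L_1}\le n^{-1/2}\int\sqrt{f*\phi_t^2}=n^{-1/2}(4\pi t)^{-d/4}\int\sqrt{g_{t/2}}.$$
By Lemma 1, $g_{t/2}(x)\le(\kappa/2\pi)^{d/2}e^{-|x-x_0|^2/4}$, where $x_0$ is its mode. The last integral is thus at most $C_\kappa^d$, and the bound tends to zero. □

### Proof of Theorem 1

*Proof.* Assume $v\ne0$ in $L_2(g_t)$, and put $H(\tau)=\|v_\tau\|_\tau^2$ and $D(\tau)=\|\nabla v_\tau\|_\tau^2$. Gaussian convolution is injective, so $H>0$. By (9), $H'=-D$. By (8) and the Cauchy–Schwarz inequality, $D^2\le H\|A_\tau v_\tau\|_\tau^2$. Hence (10) shows that $\nu(\tau)=(1+\tau)D/H$ satisfies
$$\nu'\le(1+\tau)\Big(-\frac{\|A_\tau v_\tau\|_\tau^2}H+\frac{D^2}{H^2}\Big)\le0.\tag{12}$$

We next bound $H$ for large $\sigma=\tau-t$. Translate so that $\mathrm EX=0$. For large $\sigma$, Jensen's inequality gives
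$$g_\tau(y)=\phi_\sigma(y)\,\mathrm E\exp\Big(\frac{y\cdot Y_t}\sigma-\frac{|Y_t|^2}{2\sigma}\Big)\ge\frac12\phi_\sigma(y)\quad\text{for all }y.$$
Also $\int\phi_\sigma(y-x)\phi_\sigma(y-x')\phi_\sigma(y)^{-1}dy=e^{x\cdot x'/\sigma}$. Therefore
$$H(\tau)\le2\iint e^{x\cdot x'/\sigma}v(x)v(x')g_t(x)g_t(x')\,dx\,dx'.$$
The terms of degree at most $k$ in the exponential series integrate to zero. The remainder is at most $(|x||x'|/\sigma)^{k+1}e^{|x||x'|/\sigma}$ in absolute value, and $g_t$ has Gaussian decay. Thus
$$H(\tau)=O(\tau^{-k-1})\quad\text{as }\tau\to\infty.\tag{13}$$
The constant here may depend on $d$, $f$, $t$, $k$ and $v$; only the exponent is used.

Suppose $\nu(\tau_0)<k+1$ for some $\tau_0$. Since $(\log H)'=-\nu/(1+\tau)$, (12) gives $H(\tau)\ge c(1+\tau)^{-\nu(\tau_0)}$ for $\tau\ge\tau_0$, with $c>0$. This contradicts (13). So $\nu\ge k+1$ everywhere, and $(1+\tau)^{k+1}H(\tau)$ is nonincreasing on $(t,\infty)$. Finally, $H\le\|v\|_t^2$ by Jensen's inequality. Letting the starting point decrease to $t$ gives (5). □

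### Proof of Theorem 2

*Proof.* We apply Lemma 2 and Theorem 1 to vector fields coordinate by coordinate. Put
$$r_t(x)=x+(1+t)s_t(x).$$
The identity $(xg_t)*\phi_{\tau-t}=xg_\tau+(\tau-t)\nabla g_\tau$ shows that $r_\tau$ is the evolution of $r_t$ for every $0<t<\tau$.

By Lemma 1, $\nabla r_t=I-(1+t)\nabla^2V_t$ has operator norm at most $(\kappa-1)/(1+\kappa t)$. Hence $(1+t)\|\nabla r_t\|_t^2\le(\kappa-1)^2d$ for all $t>0$. Integrating (10) gives
$$\int_0^\infty(1+\tau)\|A_\tau r_\tau\|_\tau^2\,d\tau\le(\kappa-1)^2d.\tag{14}$$

Fix $t>0$, and let $v=(1+t)(s_t-p_t)$ and $e(t)=\|v\|_t$. Since $k\ge1$, $v$ is the residual of $r_t$ after projection on $\mathcal P_k^d$. So $e(t)^2=\langle r_t,v\rangle_t$. By Theorem 1,
$$\|v_\tau\|_\tau\le\Big(\frac{1+t}{1+\tau}\Big)^{(k+1)/2}e(t).$$
As $\|r_\tau\|_\tau\le\|r_t\|_t$, we have $\langle r_\tau,v_\tau\rangle_\tau\to0$ when $\tau\to\infty$. When $\tau\downarrow t$, this inner product tends to $\langle r_t,v\rangle_t$. Indeed, $v$ is continuous and of polynomial growth, so
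$$\mathrm E|v(Y_t)-v_\tau(Y_\tau)|^2\le\mathrm E|v(Y_t)-v(Y_\tau)|^2\to0,$$
and the same holds for $r_t$. Integrating (9) therefore gives $e(t)^2=\int_t^\infty\langle A_\tau r_\tau,v_\tau\rangle_\tau\,d\tau$. Consequently,
$$e(t)\le\int_t^\infty\|A_\tau r_\tau\|_\tau\Big(\frac{1+t}{1+\tau}\Big)^{(k+1)/2}d\tau.$$

In the variable $\log(1+\tau)$, the right-hand side is a convolution. One factor is $(1+\tau)\|A_\tau r_\tau\|_\tau$, whose squared $L_2$ norm in this variable is the left-hand side of (14). The other is a one-sided exponential with integral $2/(k+1)$. Young's inequality gives
$$\int_0^\infty\frac{e(t)^2}{1+t}\,dt\le\frac{4(\kappa-1)^2d}{(k+1)^2},$$
which is (6).

For (7), equation (3) shows that $f$ and $f^*$ have the same fields $p_t$. Apply Lemma 3 to each of them with $b_t=[p_t]_R$ and $q=g_T$. The density $\tilde q$ is the same in both cases. Projection on a ball is a contraction, so
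$$\|s_t-[p_t]_R\|_t\le\|s_t-p_t\|_t+\|s_t-[s_t]_R\|_t.$$
For fixed $T$, the last term tends to zero in $L_2(0,T)$ as $R\to\infty$, by dominated convergence. The same holds for $f^*$. By convexity of KL,
$$\mathrm{KL}(f^**\phi_T\,\|\,g_T)\le\frac{\mathrm E|X^*-X|^2}{2T},\qquad X^*\sim f^*,$$
which tends to zero as $T\to\infty$. So, for suitable $T$ and $R$, both $\mathrm{KL}(f\|\tilde q)$ and $\mathrm{KL}(f^*\|\tilde q)$ exceed $2(\kappa-1)^2d/(k+1)^2$ by at most an arbitrarily small amount. Pinsker's inequality $\|f-\tilde q\|_{L_1}^2\le2\,\mathrm{KL}(f\|\tilde q)$ and the triangle inequality give (7). □

### Proof of Theorem 3

*Proof.* We use the following consequence of Theorem 7 of Carbery and Wright (2001). There is an absolute constant $C_1\ge1$ such that
$$\int q^4\,d\mu\le C_1^k\Big(\int q^2\,d\mu\Big)^2\tag{15}$$
for every log-concave probability measure $\mu$ and every $q\in\mathcal P_k$.

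Fix $t\in(k^{-2},k^2]$. Let $\psi=(\psi_1,\dots,\psi_N)^\top$ be an orthonormal basis of $\mathcal P_k$ in $L_2(g_t)$, where $N=\binom{d+k}k$. Put
$$\hat\Gamma=\int\psi\psi^\top\hat g_t,\qquad\hat B=\int\psi\,(\nabla\hat g_t)^\top,\qquad B=\mathrm E\hat B.$$
Then $p_t=B^\top\psi$, $\hat p_t=(\hat\Gamma^{-1}\hat B)^\top\psi$, $\mathrm E\hat\Gamma=I$, and $|B|^2\le\|s_t\|_t^2\le d/t$.

Both $\hat\Gamma$ and $\hat B$ are averages of $n$ independent terms. Jensen's inequality and (15) give
$$\mathrm E|\hat\Gamma-I|^2\le\frac1n\int|\psi|^4g_t\le\frac{C_1^kN^2}n.$$
The $i$th term of $\hat B$ is $-t^{-1/2}\mathrm E\{\psi(X_i+\sqrt tZ)Z^\top\mid X_i\}$. Bessel's inequality for the coordinates of $Z$ gives
$$\mathrm E|\hat B-B|^2\le\frac N{nt}.$$

On the event $|\hat\Gamma-I|\le1/2$,
$$\|\hat p_t-p_t\|_t=|\hat\Gamma^{-1}\hat B-B|\le2|\hat B-B|+2|\hat\Gamma-I|\,|B|.$$
The complement has probability at most $4C_1^kN^2/n$, and there we use $|[\hat p_t]_R-[p_t]_R|\le2R$. Since $t>k^{-2}$ and $R=dk^2$,
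$$\mathrm E\|[\hat p_t]_R-[p_t]_R\|_t^2\le\frac{32\,d^2k^4C_1^kN^2}n.\tag{16}$$
By Lemma 1,
$$\int_{k^{-2}}^\infty\|s_t-[s_t]_R\|_t^2\,dt\le\int_{k^{-2}}^\infty\frac{3d^2}{t^2R^2}\,dt=\frac3{k^2},\qquad\int_0^{k^{-2}}\|s_t\|_t^2\,dt\le\frac{\kappa d}{k^2}.\tag{17}$$
Convexity of KL gives $\mathrm E\,\mathrm{KL}(g_T\|\hat g_T)\le\mathrm E|X-X_1|^2/(2T)\le d/k^2$, with $X$ independent of the sample.

For $t>k^{-2}$ we have
$$\|s_t-\hat b_t\|_t\le\|s_t-[s_t]_R\|_t+\|s_t-p_t\|_t+\|[p_t]_R-[\hat p_t]_R\|_t.$$
Apply Lemma 3 conditionally on the sample, and use (6), (16) and (17):
$$\mathrm E\,\mathrm{KL}(f\|\tilde f_k)\le\frac d{k^2}+\frac{\kappa d}{2k^2}+\frac32\Big\{\frac3{k^2}+\frac{4(\kappa-1)^2d}{k^2}+\frac{32\,d^2k^6C_1^kN^2}n\Big\}.$$
The terms not involving $n$ sum to at most $6\kappa^2d/k^2$. Since $d\le N\le(2ed/k)^k$, the remaining term is at most $(d/k^2)(C_0d/k)^{3k}/n$ for an absolute $C_0$. □

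### Proof of Theorem 4

The lower bound needs a large separated subset of $\mathcal F_d(\kappa)$. We perturb the Gaussian log-density by a random polynomial of degree $k$ in $x/|x|$. We then modify it on a very small set so that its Hessian is bounded everywhere. Random polynomials are also used for the entropy of Lipschitz functions by Bizeul and Klartag (2025). The expansion in Step 1 is familiar for spherical spin glasses (Subag, 2017).

We use the following extension theorem (Wells, 1973; Le Gruyer, 2009). Let $\Lambda_x$, $x\in\mathcal G\subset\mathbb R^d$, be affine functions with
$$|\Lambda_x(y)-\Lambda_{x'}(y)|\le\frac M2\big(|y-x|^2+|y-x'|^2\big)\quad\text{for all }x,x'\in\mathcal G,\ y\in\mathbb R^d.\tag{18}$$
Then some function on $\mathbb R^d$ with $M$-Lipschitz gradient has first-order Taylor polynomial $\Lambda_x$ at every $x\in\mathcal G$.

**Lemma 4.** *There are absolute constants $c_1,d_0>0$ with the following property. Let $d\ge d_0$, let $k$ be odd with $\sqrt d\le k\le d$, and let $0<\eta\le1/100$. Then there are at least $0.8\exp\{(d/k)^{k/2}/50\}$ densities $f_j$ such that:*

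*(a) $\nabla\log(f_j/\phi_1)$ is $\eta$-Lipschitz;*

*(b) $\mathrm{KL}(f_j\|\phi_1)\le d$;*

*(c) $\|f_i-f_j\|_{L_1}\ge c_1\eta\sqrt d/k$ for $i\ne j$.*

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\xi$ be a standard Gaussian tensor in $(\mathbb R^d)^{\otimes k}$. Put
$$F(\omega)=\langle\xi,\omega^{\otimes k}\rangle,\qquad u(x)=F(x/|x|)\quad(x\ne0).$$
Then $u$ is odd, and $u(x)\sim N(0,1)$ for each $x$.

*Step 1: a quadratic bound around a fixed direction.* Fix a unit vector $\theta$. Write a unit vector $\omega$ as $\beta\theta+z$ with $z\perp\theta$. Expanding the tensor power gives
$$F(\omega)=\sum_{j=0}^k\binom kj^{1/2}\beta^{k-j}F_j(z),$$
where $F_j$ is a centred Gaussian homogeneous polynomial with covariance $(z\cdot z')^j$.

Let $S_j$ be the supremum of $|F_j|$ over unit vectors $z\perp\theta$; in particular $S_0=|F(\theta)|$. Each $S_j$ is a 1-Lipschitz seminorm of $\xi$. On unit vectors, the canonical metric of $F_j$ is at most $\min\{2,\sqrt j\,|z-z'|\}$. Dudley's entropy bound and $\mathrm{Var}\,S_j\le1$ give $\mathrm ES_j^2\le Cd\log(j+2)$. Hence
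$$\Xi(\theta)=S_0+S_1+\Big(\sum_{j=2}^k\frac{S_j^2}{j(j-1)}\Big)^{1/2}$$
is a 3-Lipschitz function of $\xi$ with mean at most $C\sqrt d$. By concentration, there is an absolute $C_2\ge1$ with
$$\mathrm P\{\Xi(\theta)>C_2\sqrt d\}\le e^{-d}.\tag{19}$$

Put $r=|\omega-\theta|$, so that $1-\beta=r^2/2$ and $|z|\le r$. We have
$$|\beta^k-1|\le kr^2/2,\qquad|\beta^{k-1}-1|\le\min\{2,kr^2/2\}\le\sqrt k\,r.$$
The numbers $\pi_j=\binom kj\beta^{2(k-j)}|z|^{2j}$ are binomial probabilities, so $\sum_jj(j-1)\pi_j\le k^2r^4$. Applying the Cauchy–Schwarz inequality to $\sum_{j\ge2}\sqrt{\pi_j}S_j$, we obtain, for all unit $\omega$,
$$|F(\omega)-F(\theta)-\sqrt kF_1(z)|\le kr^2\,\Xi(\theta).\tag{20}$$

*Step 2: extension.* Let
$$\mathcal G=\{x:\ \sqrt d/2\le|x|\le2\sqrt d,\ \ \Xi(x/|x|)\le C_2\sqrt d\}.$$
By (19) and the chi-squared tail bounds, $\mathrm E\gamma(\mathcal G^c)\le e^{-d/4}$ for large $d$.

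For $x\in\mathcal G$ take $\theta=x/|x|$, let $y_\perp$ be the part of $y$ orthogonal to $\theta$, and put
$$\Lambda_x(y)=u(x)+\sqrt k\,F_1(y_\perp)/|x|.$$
For $\omega=y/|y|$ we have $r\le2|y-x|/|x|$ and
$$\Big|z-\frac{y_\perp}{|x|}\Big|=|z|\,\Big|1-\frac{|y|}{|x|}\Big|\le\frac{2|y-x|^2}{|x|^2}.$$
So (20) gives, for all $y\ne0$,
$$|u(y)-\Lambda_x(y)|\le6k\,\Xi(\theta)\frac{|y-x|^2}{|x|^2}\le\frac M2|y-x|^2,\qquad M=\frac{48C_2k}{\sqrt d}.$$
This implies (18), the case $y=0$ following by continuity. Hence there is a function $\tilde u$ with $M$-Lipschitz gradient and Taylor polynomial $\Lambda_x$ at each $x\in\mathcal G$. In particular $\tilde u=u$ on $\mathcal G$. Define
$$\delta=\eta/M,\qquad w=\delta\tilde u,\qquad K_\xi=\int e^w\,d\gamma,\qquad f_\xi=e^w\phi_1/K_\xi.$$
Then $f_\xi$ satisfies (a). Since $k\ge\sqrt d$, we also have $\delta\le\eta/(48C_2)$.

*Step 3: normalization.* Let $\Omega$ be the set of $\xi$ with
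$$\gamma(\mathcal G^c)\le10e^{-d/4}\quad\text{and}\quad\int e^{|u|}d\gamma\le30.$$
Since $\mathrm Ee^{|u(x)|}\le3$, Markov's inequality gives $\mathrm P(\Omega)\ge0.8$.

Fix $\xi\in\Omega$ and $x_0\in\mathcal G$. We have $|u(x_0)|\le C_2\sqrt d$ and $|\nabla\Lambda_{x_0}|\le2C_2\sqrt d$. Taylor's formula gives
$$|w(y)|\le\eta(d+|y-x_0|^2)\le\eta(9d+2|y|^2).$$
Therefore
$$\int e^{2w}d\gamma\le e^{18\eta d}(1-8\eta)^{-d/2}\le e^{d/4}.$$
By the Cauchy–Schwarz inequality, $\int_{\mathcal G^c}e^wd\gamma\le\sqrt{10}$, and so $K_\xi\le34$.

The set $\mathcal G'=\mathcal G\cap\{|u|\le9\}$ has $\gamma(\mathcal G')\ge0.99$ for large $d$. It follows that $K_\xi\ge1/2$, and that $f_\xi\ge\phi_1/40$ on $\mathcal G'$. Moreover,
$$\mathrm{KL}(f_\xi\|\phi_1)\le\log\int(f_\xi/\phi_1)^2d\gamma\le\log(4e^{d/4})\le d,$$
which is (b).

*Step 4: separation.* Fix a positive density $q$, put $v=\delta^{-1}\log(q/\phi_1)$, and define
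$$\Phi_q(\xi)=\int\min\{1,\ |2u(x)-v(x)+v(-x)|\}\,d\gamma(x).$$

Suppose $\xi\in\Omega$ and $\|f_\xi-q\|_{L_1}\le10^{-6}\delta$. By Step 3 and Markov's inequality, $|q/f_\xi-1|\le\delta/40$ on a subset of $\mathcal G'$ of $\gamma$-measure at least $0.98$. On that subset,
$$|v-u+\delta^{-1}\log K_\xi|\le1/20.$$
Comparing $x$ with $-x$, and using that $u$ is odd, gives $\Phi_q(\xi)\le0.14$.

On the other hand, the normal density is symmetric and unimodal, so $\mathrm E\Phi_q\ge\mathrm P(|2Z_1|\ge1)>0.6$. The function $\Phi_q$ is $2\sqrt\lambda$-Lipschitz, where $\sqrt\lambda$ is the norm of the linear map $\xi\mapsto u\in L_2(\gamma)$. Here $\lambda$ is the norm of the integral operator with kernel $(\omega\cdot\omega')^k$ under the uniform law on the sphere. Schur's test gives
$$\lambda\le\mathrm E|\omega_1|^k=\frac{\mathrm E|Z_1|^k}{\mathrm E|Z|^k}\le(k/d)^{k/2}.$$
By Gaussian concentration,
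$$\mathrm P(\Phi_q\le0.14)\le\exp\{-(d/k)^{k/2}/50\}.\tag{21}$$

Now choose $\xi_1,\xi_2,\ldots\in\Omega$ in turn, each outside the sets $\{\Phi_q\le0.14\}$ for all earlier densities $q=f_{\xi_j}$. By (21), at least $0.8\exp\{(d/k)^{k/2}/50\}$ choices can be made. The resulting densities are more than $10^{-6}\delta$ apart in $L_1$, which is (c). □

*Proof of Theorem 4.* Put $\ell=\log n$ and $\rho=d/\ell$, so that $m=\ell/\log\rho$. The assumption on $n$ gives $d\ge\rho\ge1/c_0$. By taking $c_0$ small, we may therefore assume that $d$ and $\rho$ exceed any given absolute constant.

*Upper bound.* The estimator $\tilde f_k$ is a density, so its $L_1$ error is at most 2. This settles the case $m<\sqrt d$. Otherwise $m\ge4$, and $k=\lfloor m/4\rfloor\ge m/8$. The function $x\log(C_0d/x)$ increases on $(0,d/e]$, so
$$3k\log\frac{C_0d}k\le\frac{3\ell}4\cdot\frac{\log(4C_0\rho\log\rho)}{\log\rho}\le\ell.$$
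Theorem 3 gives $\mathrm E\,\mathrm{KL}(f\|\tilde f_k)\le7\kappa^2d/k^2\le448\kappa^2d/m^2$. By Pinsker's and Jensen's inequalities, $\mathrm E\|\tilde f_k-f\|_{L_1}\le30\kappa\sqrt d/m$.

*Lower bound.* Let $k$ be the smallest odd integer with $k\ge\max\{4m,\sqrt d\}$. Then $k\le d/e$. By monotonicity of $x\log(d/x)$,
$$k\log\frac dk\ge4\ell\,\frac{\log(\rho\log\rho/4)}{\log\rho}\ge4\ell,\qquad
k\log\frac dk\ge\frac12\sqrt d\log d\ge4\log(300d).$$
Hence $(d/k)^{k/2}\ge300nd$.

Apply Lemma 4 with $\eta=\min\{1/100,(\kappa-1)/(\kappa+1)\}$, and let $J$ be the number of densities obtained. By (a), their potentials have Hessians between $(1-\eta)I$ and $(1+\eta)I$. The common rescaling $x\mapsto\sqrt{1-\eta}\,x$ maps them into $\mathcal F_d(\kappa)$, and it preserves $L_1$ distances and divergences.

By (b), the mutual information between a uniformly chosen index and the sample is at most $nd$. Also $\log J\ge6nd+\log0.8$. By Fano's inequality (see Tsybakov, 2008), every rule for identifying the index errs with average probability at least
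$$1-\frac{nd+\log2}{\log J}\ge\frac12.$$
By (c), it follows that
$$\mathcal R(n,d,\kappa)\ge\frac{c_1\eta\sqrt d}{4k}\ge c\,\min\{1,\kappa-1\}\min\Big\{1,\frac{\sqrt d}m\Big\}.\qquad\square$$
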